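# Trial Complexity of Identifying a Bayesian Observer's Loss Function at Small Noise

Claude

*Autonomous unpublished manuscript*

## Contents

1. Analytically Solvable Models
2. Trial Complexity Theorems
3. Lower Bounds in Other Situations

**Summary.** Hahn, Wang and Wei [5] show that exact response distributions at two small levels of sensory noise identify the loss function of almost every Bayesian observer. We determine how many trials this takes for smooth observers on an interval, with stimuli kept away from the endpoints and sensory noise at most $\sigma\to0$.

For every observer and every competing loss exponent, the optimal number of trials is of order $\sigma^{-6}$, $\sigma^{-10}$ or $\sigma^{-14}$, or else it is at least $e^{c/\sigma^2}$. All four cases occur, and explicit differential equations decide between them.

The lower bounds allow adaptive designs, arbitrarily many noise levels, and motor noise. Without motor noise or guessing, uniform stimuli at two noise levels attain the polynomial rates, even when encoding and prior are known only to be uniformly smooth and nondegenerate.

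## 1 Analytically Solvable Models

We begin with examples. An observer $M=\langle F,\pi,p\rangle$ has an encoding $F$, a prior $\pi$, and an exponent $p\in\{0,1,2,4,6,\dots\}$. It receives $m=F(\theta)+\sigma\varepsilon$, with $\varepsilon$ standard normal. It reports the minimizer $\hat\theta$ of $\mathbb E[|\hat\theta-\theta|^p\mid m]$, or the posterior mode if $p=0$. Throughout,

$$G=F^{-1},\qquad t=\sigma^2,\qquad \psi(s)=|s|^{p-1}\operatorname{sign}s,\qquad n_p=\begin{cases}p+1&p\ge1\\0&p=0.\end{cases}$$

### 1.1 Power-Law Encoding and Prior (Three Polynomial Rates)

Take a compact stimulus interval in $(0,\infty)$. Each row gives a posterior-mean observer, a posterior-mode observer with the same encoding, and the number of trials needed to tell them apart using interior stimuli. The entries are verified in Section 2.3.

| $F(\theta)$ | Prior for $p=2$ | Prior for $p=0$ | Trials |
|---|---|---|---|
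| $\theta^{1/2}$ | uniform | $\propto\theta^{3/4}$ | $\Theta(\sigma^{-6})$ |
| $\theta^{1/2}$ | $\propto\theta^{-9/16}$ | $\propto\theta^{3/16}$ | $\Theta(\sigma^{-10})$ |
| $\theta^{1/\sqrt{13}}$ | $\propto\theta^{3/\sqrt{13}-3/2}$ | $\propto\theta^{3/(2\sqrt{13})}$ | $\Theta(\sigma^{-14})$ |

### 1.2 Log-Odds Encoding (No Number of Trials Suffices)

Section S1 of [5] gives two families with an unidentifiable loss, one with linear and one with logarithmic encoding. Here is a third, also with sensory space $\mathbb R$.

**Proposition 1.** *On $(0,1)$, let $F(\theta)=\log\frac{\theta}{1-\theta}$. Fix $x_0\in\mathbb R$ and $b>0$, and set*

$$\pi_p(\theta)\propto[\theta(1-\theta)]^{-n_p/2}\,e^{-(F(\theta)-x_0)^2/2b}.$$

*At every noise level, all the observers $\langle F,\pi_p,p\rangle$ compute the same estimate from $m$.*

*Proof.* The posterior density of $x=F(\theta)$ is proportional to $G'(x)^{1-n_p/2}\varphi(x-\bar x)$. Here $\varphi$ is a centered Gaussian density, and neither $\varphi$ nor $\bar x$ depends on $p$. The logistic function satisfies

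$$G(x)-G(y)=2\sqrt{G'(x)G'(y)}\,\sinh\tfrac{x-y}2.$$

For $p\ge1$, the powers of $G'(x)$ therefore cancel in the first-order condition for $\hat\theta=G(y)$, leaving

$$\int\psi\big(\sinh\tfrac{x-y}2\big)\,\varphi(x-\bar x)\,dx=0.$$

This holds at $y=\bar x$, and the risk is strictly convex. For $p=0$, the posterior density of $\theta$ is proportional to $\varphi(F(\theta)-\bar x)$, whose mode is again $G(\bar x)$. ∎

## 2 Trial Complexity Theorems

### 2.1 Formalization of Models and Experiments

**Regularity assumptions.** The stimulus space $\mathcal X$ is a compact interval. The functions $F'$ and $\pi$ are positive and $C^\infty$. As in [5], $m$ is Gaussian truncated to $\mathcal Y=F(\mathcal X)$, with normalizer $Z_t(x)=\mathbb P(x+\sigma\varepsilon\in\mathcal Y)$. We leave the length of $\mathcal Y$ free, since scaling $F$ and $\sigma$ together does not affect responses.

A class $\mathcal K$ of models is *bounded* if it uses finitely many exponents, $F'$ and $\pi$ are uniformly bounded away from zero, and the derivatives of $F$ and $\pi$ of each order are uniformly bounded.

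**Experiments.** Fix a compact interval $J$ of positive length in the interior of $\mathcal X$. A *$(J,\sigma)$-experiment* consists of $N$ trials. In each trial, the experimenter picks a stimulus in $J$ and a sensory noise level in $(0,\sigma]$, and observes $\hat\theta$. These choices may be randomized and may depend on earlier responses. The experiment *separates* two models if, under each of them, it names the correct one with probability at least $2/3$.

**Note on scope.** Like the theory in [5, Section S2.1.1], we use interior stimuli only. Designs that exploit the endpoints, or that add external stimulus noise [5, Section S5.2], are not covered by the interval lower bounds. All rates are asymptotic as $\sigma\to0$, and constants may depend on $M$, the competing exponent, $J$ and $\mathcal K$.

### 2.2 Background on Confounded Models

Fix $M$ and a competing exponent $q\ne p$. Write $n=n_p$ and $r=n_q$. The *partner* of $M$ is

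$$M^*=\langle F,\pi^*,q\rangle,\qquad \pi^*\propto\pi\cdot(F')^{(r-n)/2}.$$

This transformation is from [5]. By the bias formula of Hahn and Wei [6], it preserves the bias at order $\sigma^2$. Theorem 3 of [5] identifies the loss from the $\sigma^4$ term, outside a null set $\Omega$. That theorem assumes exact moments, and [5] studies trial counts by simulation. Acerbi, Ma and Vijayakumar [1] had earlier tested identifiability numerically.

For the mean and the mode, Okudo and Yano [9] construct priors that match to first order in general regular models. With linear encoding, Gribonval [4] represents the posterior mean as a mode at one noise level. Liu [7] shows that one such representation cannot serve at two levels for a nondegenerate compactly supported prior. For $p>2$, Barnes et al. [3] find priors that oscillate on the scale of the noise and give the same estimator as a Gaussian prior. This motivates the use of bounded classes.

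We use Le Cam's two-point method [11] and minimum-distance estimation. The principle that the first differing term of an expansion sets the sample size is familiar from high-noise latent-variable models; see, for example, [2].

### 2.3 Order of Confounding

Define two functions on $\mathcal Y$:

$$v=\log(\pi\circ G)+\tfrac n2\log G',\qquad V=\frac{\big((G')^{-1/2}\big)''}{(G')^{-1/2}}.$$

The partner has the same $V$, and the same $v$ up to a constant. The function $-2V$ is the classical Schwarzian derivative of $G$ [10]. Put

$$S=n+r,\qquad P=nr,\qquad D=(n-r)^2-4,$$

and consider the conditions

$$2v'''+(S-2)V'\equiv0,\tag{1}$$

$$DV'''\equiv4(D+8P)VV',\tag{2}$$

$$v'''\equiv0,\ \text{ and either }V'\equiv0\text{ or }\{p,q\}=\{0,1\}.\tag{3}$$

**Definition 1.** *The order $k=k(M,q)$ is $\infty$ if (3) holds. Otherwise,*

- *$k=1$ if (1) fails;*
- *$k=2$ if (1) holds and (2) fails;*
- *$k=3$ if (1) and (2) both hold.*

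*The order $k_J$ is defined in the same way, with the conditions imposed only on $F(J)$.*

By continuity, $k_J=k$ for all sufficiently large $J$.

**Theorem 1** (Lower Bound). *For small $\sigma$, every $(J,\sigma)$-experiment that separates $M$ from $M^*$ has*

$$N\ge c\,\sigma^{-4k-2}\quad\text{if }k\le3,\qquad\qquad N\ge e^{c/\sigma^2}\quad\text{if }k=\infty.$$

*The bounds persist if both models have the same motor noise and guessing, and if the trials are two-alternative forced choices.*

If $F$ is not affine, then $\pi^*\ne\pi$. The same bounds then apply to estimating the prior to a sufficiently small fixed accuracy.

**Theorem 2** (Matching Upper Bound). *Let $\mathcal K$ be bounded and let $\mathcal A\subset(0,1)$ be compact. Run $N$ trials at noise $\sigma$ and $N$ trials at noise $a\sigma$, where $a\in\mathcal A$ is unknown. Draw the stimuli independently and uniformly from $J$, and assume no motor noise or guessing.*

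*There is an estimator $\hat p$, depending only on the data and on $\mathcal K,\mathcal A,J,\sigma$, with the following property. For every $M\in\mathcal K$ and $q\ne p$ with $k_J<\infty$, there is $c>0$ such that, for small $\sigma$ and all $a\in\mathcal A$,*

$$\mathbb P(\hat p=q)\le8\exp\big(-cN\sigma^{4k_J+2}\big).$$

When $k_J=k<\infty$ and $\mathcal K$ contains both $M$ and $M^*$, the two bounds match. Additional noise levels and adaptive stimulus selection then save at most a constant factor.

**Relation to the exceptional set.** If $k\ge2$, Lemmas 1 and 2 below show that the two decoders differ by $O(\sigma^6)$ in the interior. Then $M\in\Omega$ by [5, Definition S15]. Hence every smooth interval model covered by Theorem 3 of [5] has rate exactly $\sigma^{-6}$.

**Models of infinite order.** With $g=1/F'$, we have

$$V\circ F=\tfrac14(g')^2-\tfrac12gg'',\qquad (V\circ F)'=-\tfrac12gg'''.\tag{4}$$

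Thus $V$ is constant exactly when the discrimination threshold $\sigma/F'(\theta)$ is a polynomial of degree at most two. This includes the linear, logarithmic, log-odds and saturating $\theta/(\theta+c)$ encodings.

The other alternative in (3) includes every median observer with $\pi\propto F'$, because $v$ is then constant. These efficiently coded observers are confounded with a mode observer for every encoding; compare [5, Theorem S26].

**Verification of Section 1.1.** Let $\{p,q\}\ne\{0,1\}$ and $F=\theta^{1/\nu}$ with $0<\nu\ne1$. Then $V=A/x^2$, where $A=(\nu^2-1)/4$, so (3) fails. If $v=b\log x+\text{const}$, then (1) says $b=(S-2)A/2$, and (2) says

$$\nu^2=\frac{13D+8P}{D+8P}.$$

For mean against mode, $(S,P,D)=(3,0,5)$, which gives the table.

### 2.4 Proof of Theorem 1

Both theorems rest on two lemmas about the inverse of the decoder. They are proved in Section 2.6.

**Lemma 1.** *Let $I$ be a compact interval in the interior of $\mathcal X$. For small $t$ there is a smooth function $\lambda(\cdot,t)$ on $F(I)$ with the following properties, uniformly over any bounded class.*

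*(a) $F(\hat\theta)\le y$ if and only if $m\le\mu(y):=y-t\lambda(y,t)$.*

*(b) For all $L$ and $d$, we have $\lambda=\sum_{j\le L}t^j\lambda_j+O(t^{L+1})$ in $C^d$. Here $\lambda_0=v'$. Each $\lambda_j$ is a polynomial in $v'$, $V$ and their derivatives, with coefficients depending only on $j$ and $p$.*

*(c) If (3) holds for some $q$, then $\lambda=v'+O(e^{-c/t})$ in $C^1$.*

Starred quantities refer to $M^*$. Set $\Delta_j=\lambda_j-\lambda_j^*$.

**Lemma 2.** *If $k<\infty$, then $\Delta_j\equiv0$ for $j<k$, and $\Delta_k\not\equiv0$. The same holds on $F(J)$ with $k_J$ in place of $k$.*

We next pass from decoders to response distributions. Let $h^2=\frac12\int(\sqrt{f_0}-\sqrt{f_1})^2$ denote squared Hellinger distance.

**Lemma 3.** *Fix $\epsilon>0$. Let $[x-2\epsilon,x+2\epsilon]\subset\mathcal Y$ and $U=[x-\epsilon,x+\epsilon]$. Suppose that, for $i=0,1$ and $y\in U$,*

$$\mathbb P(Y_i\le y)=\mathbb P\big(m\le\mu_i(y)\mid F(\theta)=x\big),\qquad\|\mu_i-\mathrm{id}\|_{C^1(U)}=O(t).$$

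*Then $h^2(Y_0,Y_1)=O\big(t^{-1}\|\mu_1-\mu_0\|_{C^1(U)}^2+e^{-c/t}\big)$.*

*Proof.* Each variable leaves the interior of $U$ with probability $O(e^{-c/t})$. On $U$, put $\delta=\mu_1-\mu_0$ and $\mu_u=\mu_0+u\delta$. The functions

$$f_u(y)=\frac{\mu_u'(y)\,e^{-(\mu_u(y)-x)^2/2t}}{\int_{\mathcal Y}e^{-(m-x)^2/2t}\,dm},\qquad0\le u\le1,$$

interpolate between the two densities. They satisfy

$$\partial_u\log f_u=\delta'/\mu_u'-\delta\,(\mu_u-x)/t.$$

Since $\int_U(\mu_u-x)^2f_u=O(t)$, Cauchy–Schwarz gives

$$\int_U(\sqrt{f_1}-\sqrt{f_0})^2\le\tfrac14\sup_u\int_U(\partial_u\log f_u)^2f_u=O\big(\|\delta'\|_\infty^2+\|\delta\|_\infty^2/t\big).\qquad∎$$

*Proof of Theorem 1.* Choose $I$ with $J$ in its interior. By Lemmas 1 and 2, $\|\mu-\mu^*\|_{C^1}$ is $O(t^{k+1})$ if $k<\infty$, and $O(e^{-c/t})$ otherwise. By Lemma 3, every permitted trial has $h^2\le h_0^2$, where $h_0^2$ is $O(\sigma^{4k+2})$ or $O(e^{-c/\sigma^2})$, respectively.

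Given the history, the experimenter's next choice has the same law under both models. Integrating out the trials from last to first shows that the two laws of the full record have Hellinger affinity at least $(1-h_0^2)^N$. Their total variation distance is therefore at most

$$\sqrt{1-(1-h_0^2)^{2N}}\le\sqrt{2N}\,h_0.$$

Separation requires this to be at least $1/3$, so $N\ge1/(18h_0^2)$.

Motor noise and guessing apply a common random transformation to $\hat\theta$, which cannot increase $h$. A forced choice is a function of two independent estimates [5, Section S5.1], so it can be simulated by two trials. ∎

### 2.5 Proof of Theorem 2

Here we must exclude every model with exponent $q$. This includes models whose encoding, prior and noise ratio are tuned to $\sigma$.

Write $k=k_J$, $\sigma_1=\sigma$ and $\sigma_2=a\sigma$. For $i\in\{1,2\}$, $j\in\{0,1\}$ and $u\in J$, define

$$H_{ij}(u)=\mathbb P(\theta\le u,\ \hat\theta\le\theta+j\sigma)\quad\text{at noise }\sigma_i.$$

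Let $\|\cdot\|$ be the supremum over $i,j,u$.

**Lemma 4.** *There is $c>0$ such that, for small $\sigma$,*

$$\|H^{M,a}-H^{\tilde M,\tilde a}\|\ge c\,\sigma^{2k+1}$$

*for all $a,\tilde a\in\mathcal A$ and all $\tilde M\in\mathcal K$ with exponent $q$.*

*Proof of Theorem 2.* Let $\hat H$ be the empirical version of $H$. For each exponent, take the infimum of $\|\hat H-H^{\tilde M,\tilde a}\|$ over $\tilde a\in\mathcal A$ and the models in $\mathcal K$ with that exponent. Let $\hat p$ be an exponent with the smallest infimum.

If $\hat p=q$, then Lemma 4 and the triangle inequality give $\|\hat H-H^{M,a}\|\ge c\sigma^{2k+1}/2$.

Each $H_{ij}$ is the restriction to $J$ of a distribution function: take the variable equal to $\theta$ when $\hat\theta\le\theta+j\sigma$, and to $\max J+1$ otherwise. By the Dvoretzky–Kiefer–Wolfowitz inequality [8], an empirical distribution function has uniform error exceeding $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$. A union bound over the four functions completes the proof. ∎

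*Proof of Lemma 4.* Suppose the lemma fails. Then along some sequence $\sigma\to0$, with $a,\tilde a,\tilde M$ varying,

$$\|H-\tilde H\|=o(\sigma^{2k+1}).\tag{5}$$

Write $f=O^*(\sigma^b)$ if $\|f\|_{C^d(J')}=O(\sigma^{b-\epsilon})$ for every $d$, every $\epsilon>0$, and every compact interval $J'$ in the interior of $J$. Put $\Lambda(\theta,t)=\lambda(F(\theta),t)$ and $\Lambda_j=\lambda_j\circ F$.

**Step 1: From probabilities to decoders.** Let $\Phi$ be the standard normal distribution function. By Lemma 1(a),

$$H_{ij}(u)=\frac1{|J|}\int_{\min J}^u\Phi(\xi_{ij}(\theta))\,d\theta+O(e^{-c/t}),$$

where

$$\xi_{ij}(\theta)=\frac{F(\theta+j\sigma)-F(\theta)}{\sigma_i}-\sigma_i\Lambda(\theta+j\sigma,\sigma_i^2).$$

The functions $\xi_{ij}$ and $\tilde\xi_{ij}$ are uniformly bounded in every $C^d(J)$. Apply the interpolation inequality

$$\|f\|_{C^d}\le C\|f\|_\infty^{1-d/L}\|f\|_{C^L}^{d/L}$$

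to the difference of the two integrals, with $L$ arbitrarily large. This gives $\Phi(\xi_{ij})-\Phi(\tilde\xi_{ij})=O^*(\sigma^{2k+1})$. Since $\Phi^{-1}$ is smooth on compact subsets of $(0,1)$,

$$\xi_{ij}-\tilde\xi_{ij}=O^*(\sigma^{2k+1}).\tag{6}$$

**Step 2: Encoding and noise ratio.** Let $\mathsf Af(\theta)=\int_0^1f(\theta+u\sigma)\,du$. The decoder cancels in the combination

$$\xi_{i1}(\theta)-\xi_{i0}(\theta+\sigma)=(\sigma/\sigma_i)\,\mathsf AF'(\theta).$$

Put $\zeta=\tilde F'-F'$. The case $i=1$ and (6) give $\mathsf A\zeta=O^*(\sigma^{2k+1})$. Whenever $\zeta=O^*(\sigma^b)$, we also have $\zeta-\mathsf A\zeta=O^*(\sigma^{b+1})$. Starting from $b=0$ and iterating proves the first estimate below. The case $i=2$ then gives the second:

$$\tilde F'-F'=O^*(\sigma^{2k+1}),\qquad\tilde a-a=O^*(\sigma^{2k+1}).\tag{7}$$

**Step 3: Prior.** Let $f=\tilde\Lambda_0-\Lambda_0$, and suppose $f=O^*(\sigma^b)$ with $0\le b\le2k$. This is true for $b=0$.

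By Lemma 1(b) and (4), each $\Lambda_j$ is a polynomial in $1/F'$, $\Lambda_0$ and their derivatives. The models $\tilde M$ and $M^*$ have the same exponent, so they use the same polynomials. Since $\Lambda_0^*=\Lambda_0$, estimate (7) gives $\tilde\Lambda_j-\Lambda_j^*=O^*(\sigma^b)$ for every $j$.

Now expand $\xi_{i0}=-\sigma_i\Lambda(\cdot,\sigma_i^2)$ through $j=k$. By Lemma 2 and (7),

$$\frac{\xi_{i0}-\tilde\xi_{i0}}{\sigma_i}=f-\sigma_i^{2k}\,\Delta_k\circ F+O^*\big(\sigma^{\min(b+2,\,2k+1)}\big).\tag{8}$$

The left side is $O^*(\sigma^{2k})$ by (6), so $f=O^*(\sigma^{\min(b+2,\,2k)})$. After finitely many iterations, (8) holds with $b=2k$.

**Step 4: Comparing the two levels.** By Lemma 2, there is an interval $J'$ in the interior of $J$ with $\int_{J'}\Delta_k\circ F\ne0$. Both $\xi_{i0}$ and $\tilde\xi_{i0}$ are $O(\sigma)$, so

$$\Phi(\xi_{i0})-\Phi(\tilde\xi_{i0})=\big(\Phi'(0)+O(\sigma^2)\big)(\xi_{i0}-\tilde\xi_{i0}).$$

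Integrating over $J'$ and using (5), (6) and (8),

$$\int_{J'}f-\sigma_i^{2k}\int_{J'}\Delta_k\circ F=o(\sigma^{2k}),\qquad i=1,2.$$

Subtracting gives $(1-a^{2k})\int_{J'}\Delta_k\circ F=o(1)$. This is impossible, because $a$ stays away from $1$. ∎

### 2.6 Auxiliary Calculations

#### 2.6.1 Expansion of the Inverse Decoder

Define

$$\phi_y(s)=\frac{G(y+s)-G(y)}{\sqrt{G'(y)G'(y+s)}},\qquad W(y,s)=v(y+s)+(n-2)\log\frac{\phi_y(s)}s.$$

Both $(G')^{-1/2}$ and $G\,(G')^{-1/2}$ solve $f''=Vf$. Hence

$$\phi_y''(s)=V(y+s)\,\phi_y(s),\qquad\phi_y(0)=0,\qquad\phi_y'(0)=1.$$

Let $c_j$ be the Taylor coefficients of $\log(\phi_y(s)/s)$ at $s=0$. Then $c_0=c_1=0$, and for $j\ge2$ the differential equation gives

$$j(j+1)c_j+\sum_{i+l=j}il\,c_ic_l=\frac{V^{(j-2)}}{(j-2)!}.$$

The coefficients we need are

$$c_2=\frac V6,\qquad c_3=\frac{V'}{12},\qquad c_4=\frac{V''}{40}-\frac{V^2}{180},\qquad c_5=\frac{V'''-VV'}{180},$$

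$$c_7=\frac{V^{(5)}}{6720}-\frac{VV'''}{3024}-\frac{V'V''}{1120}+\frac{V^2V'}{1890}.$$

The Taylor coefficients of $W$ are $w_j=v^{(j)}/j!+(n-2)c_j$. Together with Lemma 1, we will show

$$\begin{aligned}\lambda_1&=nw_3,\\ \lambda_2&=n\big[(n+2)w_5+2w_2w_3\big],\\ \lambda_3&=n\big[(n+2)(n+4)w_7+4(n+2)(w_2w_5+w_3w_4)+4w_2^2w_3\big].\end{aligned}\tag{9}$$

*Proof of Lemma 1 and (9).* For small $t$, we have $Z_t\ge1/3$ on $\mathcal Y$. On interior compact sets, $Z_t-1$ and all its derivatives in $x$ and $\sigma$ are $O(e^{-c/t})$.

**Case $p=0$.** The observer maximizes $v(x)-\log Z_t(x)-(x-m)^2/2t$. The second derivative is $v''(x)-\operatorname{Var}(m\mid x)/t^2$. Since $(m-x)/\sigma$ has a uniformly bounded density, $\operatorname{Var}(m\mid x)\ge ct$. The objective is thus strictly concave for small $t$.

Its maximizer is at most $y$ exactly when its derivative at $y$ is nonpositive. This gives (a) with $\lambda=v'-(\log Z_t)'$. Parts (b) and (c) follow, with $\lambda_j=0$ for $j\ge1$. This agrees with (9) at $n=0$.

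**Case $p\ge1$.** By strict convexity of the risk, $F(\hat\theta)\le y$ exactly when $\mathbb E[\psi(\theta-G(y))\mid m]\le0$. Substitute $\theta=G(y+s)$ and $m=y-t\ell$. Up to a positive factor, the expectation equals

$$R(\ell)=\int_{\mathcal Y-y}\psi(s)\,e^{W(y,s)-\ell s-s^2/2t}\,\frac{ds}{Z_t(y+s)}.$$

Because $s\psi(s)>0$ for $s\neq0$, the function $R$ decreases strictly from $+\infty$ to $-\infty$. Taking $\lambda(y,t)$ to be its zero proves (a).

For (b), write $\ell=w_1+\eta$ with $|\eta|\le1$, and set $\bar W=W-w_0-w_1s$. Let $\chi\ge0$ be a smooth even cutoff with small support, equal to $1$ near $0$. Then

$$\frac{e^{-w_0}R}{\sigma^{p+1}}=\frac1\sigma\int\psi(z)\,\chi(\sigma z)\,e^{\bar W(y,\sigma z)-\sigma\eta z-z^2/2}\,dz+O(e^{-c/t}).\tag{10}$$

The error bound also holds for all derivatives in $(y,\sigma,\eta)$. For the part weighted by $\chi$, this follows from the estimate on $Z_t-1$. For the rest, integrate over the fixed domain $\mathcal Y$ in the variable $x=y+s$. There $|s|$ is bounded below, and each derivative costs only a power of $1/\sigma$.

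The integral in (10) is smooth in $(y,\sigma,\eta)$ through $\sigma=0$. The substitution $z\mapsto-z$ shows that it is odd in $\sigma$. So the right side of (10) extends to a smooth even function of $\sigma$, whose value at $\sigma=0$ is

$$-\eta\int|z|^pe^{-z^2/2}\,dz.$$

By the implicit function theorem, its zero $\eta(y,\sigma)$ is smooth, even in $\sigma$, and vanishes at $\sigma=0$. All derivative bounds are uniform over a bounded class. Matching powers of $\sigma$ expresses each Taylor coefficient of $\eta$ as a polynomial in the $w_j$. This proves (b).

Under (3), $v$ is quadratic, and either $n=2$ or $V$ is constant. If $V$ is constant, then $\phi_y$ is odd. In both cases $\bar W$ is even in $s$, so the integral in (10) vanishes identically at $\eta=0$. Hence $\eta=O(e^{-c/t})$, and implicit differentiation gives the same bound for $\partial_y\eta$. This proves (c).

For (9), split $\bar W$ into even and odd parts $W_+$ and $W_-$. Up to an exponentially small error, the equation for $\eta$ is

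$$\int_0^\infty s^{p-1}\chi(s)\,e^{W_+-s^2/2t}\sinh(W_--\eta s)\,ds=0.$$

Let $\langle\cdot\rangle$ denote the average over $s>0$ with weight $s^{n-1}\chi\,e^{W_+-s^2/2t}$. Since $\eta=O(t)$, we have $|W_--\eta s|\le Cs(t+s^2)$. Replacing $\sinh$ by its argument therefore causes a normalized error of order $\langle s^2(t+s^2)^3\rangle=O(t^4)$. It follows that

$$\eta=w_3\langle s^2\rangle+w_5\langle s^4\rangle+w_7\langle s^6\rangle+O(t^4).$$

Without $\chi$ and $W_+$, the variable $s^2/t$ would be chi-squared with $n$ degrees of freedom. Expanding $W_+=w_2s^2+w_4s^4+O(s^6)$ gives, up to $O(t^4)$,

$$\begin{aligned}\langle s^2\rangle&=nt+2nw_2t^2+4n\big(w_2^2+(n+2)w_4\big)t^3,\\ \langle s^4\rangle&=n(n+2)(t^2+4w_2t^3),\\ \langle s^6\rangle&=n(n+2)(n+4)t^3.\end{aligned}$$

Collecting powers of $t$ yields (9). ∎

#### 2.6.2 The First Discrepancy

*Proof of Lemma 2.* The argument applies on any interval of positive length. We have $\Delta_0=0$. By (9), $\lambda_1=n(2v'''+(n-2)V')/12$, so

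$$\Delta_1=\frac{n-r}{12}\big(2v'''+(S-2)V'\big).$$

This settles $k=1$.

Now assume (1), so that $v''=-(S-2)V/2+b$ for a constant $b$. The constant enters (9) only through $w_2$. Its effect is to replace $(\lambda_1,\lambda_2,\lambda_3)$ by

$$(\lambda_1,\ \lambda_2+b\lambda_1,\ \lambda_3+2b\lambda_2+b^2\lambda_1)$$

in both models. This leaves the first nonzero $\Delta_j$ unchanged, so we may take $b=0$. Then

$$w_2=-\frac{(n+3r-2)V}{12},\qquad w_3=-\frac{rV'}{12},$$

$$w_4=\frac{(n-5r-2)V''}{240}-\frac{(n-2)V^2}{180},\qquad w_5=\frac{(n-3r-2)V'''}{720}-\frac{(n-2)VV'}{180},$$

$$w_7=\frac{(n-2r-2)V^{(5)}}{20160}-(n-2)\Big(\frac{VV'''}{3024}+\frac{V'V''}{1120}-\frac{V^2V'}{1890}\Big).$$

The partner's coefficients are obtained by exchanging $n$ and $r$. Substituting into (9) and subtracting gives

$$\Delta_2=\frac{n-r}{720}\big(DV'''-4(D+8P)VV'\big),$$

which settles $k=2$. In the same way,

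$$\Delta_3=(n-r)\big(B_1V^{(5)}+B_2VV'''+B_3V'V''+B_4V^2V'\big),$$

where $T=(S+4)D+2P(S+6)$ and

$$B_1=\frac{(S+4)D}{20160},\qquad B_2=-\frac T{3024}-\frac{(S-2)D+2P(S+6)}{2160},$$

$$B_3=-\frac T{1120}-\frac{P(S+10)}{720},\qquad B_4=\frac T{1890}+\frac{(S-2)D+16P(S-1)}{540}.$$

Suppose $k=3$. Then $\{p,q\}\ne\{0,1\}$ and $V'\not\equiv0$, since otherwise (1) would imply (3). Also $D\ne0$: if $D=0$, then $P>0$, and (2) would make $V$ constant.

Put $\gamma=4(D+8P)/D$. Integrating and differentiating (2) gives, for some constant $\beta$,

$$V''=\tfrac\gamma2V^2+\beta,\qquad V'''=\gamma VV',\qquad V^{(5)}=V'\big(\tfrac52\gamma^2V^2+3\gamma\beta\big).$$

Therefore $\Delta_3=(n-r)\,V'\,(\alpha V^2+\text{const})$, where

$$\alpha=\tfrac52\gamma^2B_1+\gamma B_2+\tfrac\gamma2B_3+B_4=\frac{Q}{15120\,D},$$

$$Q=-9(S+4)D^2+8(19S-101)PD+192(2S-15)P^2.$$

Lemma 5 below shows that $\alpha\ne0$. If $\Delta_3$ vanished identically, $V^2$ would be constant on an interval where $V'\ne0$, which is impossible. ∎

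The remaining step is arithmetic. A sign argument cannot replace it, because for $r=3$ the polynomial $Q$ changes sign between $n=4$ and $n=5$.

**Lemma 5.** *If $n\ne r$ belong to $\{0,2,3,5,7,9,\dots\}$ and $D\ne0$, then $Q\ne0$.*

*Proof.* If $n$ and $r$ have opposite parity, then $S$, $D$ and $Q$ are odd. The only even pair is $\{0,2\}$, which has $D=0$. So assume both are odd.

Put $u=S/2$ and $E=u^2-1$. Then $P$ is odd, $0<P\le E$, and $D=4(E-P)$. Substitution gives

$$-Q/32=9(u+2)E^2-(56u-65)PE+(23u+7)P^2.\tag{11}$$

If $u$ is even, then $E\equiv P\equiv3\pmod4$, and (11) is $2$ modulo $4$.

Suppose that $u$ is odd and $Q=0$. Write $\operatorname{ord}$ for the 2-adic valuation. The first two terms of (11) sum to a number of valuation $\operatorname{ord}E$. Hence

$$\operatorname{ord}(23u+7)=\operatorname{ord}E>\operatorname{ord}(u+1).$$

Since $23u+7=23(u+1)-16$, this forces $\operatorname{ord}(u+1)=4$. Then $\operatorname{ord}E=\operatorname{ord}(23u+7)=5$, so $u\equiv15\pmod{64}$.

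The number $z=P/E\in(0,1]$ is a root of

$$f(z)=(23u+7)z^2-(56u-65)z+9(u+2).$$

Its reduced denominator divides both $E$ and $23u+7$. It therefore divides $(23u+7)(23u-7)-529E=480$. As $\operatorname{ord}z=-5$, we have $z=j/480$ with $j$ odd.

Rewrite $f(z)=0$ as

$$u\,(56z-23z^2-9)=7z^2+65z+18.$$

The factor in parentheses must be positive. It increases on $[0,1]$ and is negative at $83/480$, so $z\ge85/480=17/96$. Since $f$ is convex and $f(1)=90-24u<0$, a root in $[17/96,1]$ requires

$$96^2f(17/96)=273991-1801u\ge0.$$

Thus $u\in\{15,79,143\}$. At these values, the discriminant $2308u^2-9188u+3721$ of $f$ equals

$$385201\in(620^2,621^2),\quad13682097\in(3698^2,3699^2),\quad45886129\in(6773^2,6774^2).$$

None is a square, so $f$ has no rational root. This is a contradiction. ∎

## 3 Lower Bounds in Other Situations

### 3.1 Fewer Noise Levels, and Forced Choice

The guarantees in [5] use two noise levels for estimation (Theorem 3) and three for forced choice (Theorem S31). We show that removing one level makes the cost superpolynomial, for every observer and every competing exponent.

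**Theorem 3.** *Fix $M$ and $J$ as in Section 2.1, together with $q\ne p$, $a\in(0,1)$ and $L\in\mathbb N$. Consider either of the following designs, with stimuli chosen adaptively in $J$:*

1. *estimation at the single noise level $\sigma$;*
2. *two-alternative forced choice, with each stimulus shown at noise $\sigma$ or $a\sigma$.*

*For each design there is a bounded family $\tilde M_\sigma=\langle F,\tilde\pi_\sigma,q\rangle$, with $\tilde\pi_\sigma\to\pi^*$, such that separating $M$ from $\tilde M_\sigma$ takes at least $c\,\sigma^{-4L-6}$ trials for small $\sigma$.*

*Proof.* Put $a_1=1$ and $a_2=a$. Let $\mu_i$ and $\tilde\mu_i$ be the inverse decoders at noise $a_i\sigma$. We specify $\tilde\pi_\sigma$ through its function $\tilde v$, and introduce a change of response scale $\rho$:

$$\tilde v=v+\sum_{j=1}^Lt^jv_j,\qquad\rho(y)=y+\sum_{j=1}^Lt^{j+1}\rho_j(y).$$

Expand $\tilde\mu_i\circ\rho-\mu_i$ using Lemma 1(b). The coefficients of $t^0$ and $t^1$ vanish. For $1\le j\le L$, the coefficient of $t^{j+1}$ is

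$$\rho_j-a_i^2v_j'+K_{ij},$$

where $K_{ij}$ is a smooth function on $\mathcal Y$ determined by $v$, $V$ and the terms of index below $j$.

For the first design, take $\rho_j=0$ and solve for $v_j'$ at $i=1$. For the second, solve the two linear equations for $(\rho_j,v_j')$, which is possible because $a_1\ne a_2$. In either case, at every level used,

$$\tilde\mu_i\circ\rho-\mu_i=O(t^{L+2})\quad\text{in }C^1\text{ on interior compact intervals}.$$

Extend the $\rho_j$ to smooth compactly supported functions on $\mathbb R$. For small $t$, the map $\rho$ is then an increasing diffeomorphism. Applying $\rho^{-1}$ to both values $F(\hat\theta)$ in a forced choice does not change the answer.

By Lemma 3, the laws of $F(\hat\theta)$ under $M$ and of $\rho^{-1}(F(\hat\theta))$ under $\tilde M_\sigma$ satisfy $h^2=O(t^{2L+3})$. The proof of Theorem 1 now applies. ∎

### 3.2 Circular Stimulus Spaces

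On the circle, the $\sigma^{-6}$ lower bound holds with no restriction on the stimuli. We do not prove a matching upper bound in this setting.

**Theorem 4.** *Let $\mathcal X=\mathcal Y$ be the unit circle, $F$ a smooth orientation-preserving diffeomorphism, and $\pi$ smooth and positive. Let the sensory noise be von Mises. For positive exponents, let the loss be the corresponding power of arc length. For small $\sigma$, every adaptive experiment with noise concentrations at least $1/\sigma^2$ needs at least $c\,\sigma^{-6}$ trials to separate $M$ from $M^*$.*

*Proof.* We show that at concentration $1/t$, every optimal response $y=F(\hat\theta)$ satisfies $m=\mu(y)$, where

$$\mu(y)=y-tv'(y)+O(t^2)\quad\text{in }C^1.\tag{12}$$

For $p=0$, comparing the posterior at $y$ and at $m$ gives $y-m=O(\sigma)$. Stationarity gives $\sin(y-m)=tv'(y)$, which implies (12).

For $p\ge1$, the posterior $L^p$ distance from $\theta$ to $G(m)$ is $O(\sigma)$. By Minkowski's inequality, every minimizer has $m=y-\sigma\beta$ with $\beta$ bounded. As in (10), stationarity becomes

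$$\int\psi(z)\,\chi(\sigma z)\exp\Big(W(y,\sigma z)-w_0-\frac{1-\cos(\sigma(z+\beta))}{\sigma^2}\Big)dz=O(e^{-c/t}),$$

with the same bound on derivatives of the error. The error includes the contribution near the antipode of $\hat\theta$, whose position depends smoothly on $y$.

The left side is smooth, and it is odd under $(\sigma,\beta)\mapsto(-\sigma,-\beta)$. At $\sigma=0$ it equals $\int\psi(z-\beta)e^{-z^2/2}dz$, which has negative derivative in $\beta$ and vanishes at $\beta=0$. Its linear part at the origin is a positive multiple of $\sigma v'(y)-\beta$. The implicit function theorem gives a unique bounded solution, $\beta=\sigma v'(y)+O(\sigma^3)$ in $C^1$. This proves (12).

Thus $\mu$ is a diffeomorphism for small $t$, the decoder is its inverse, and $\|\mu-\mu^*\|_{C^1}=O(t^2)$. The calculation in Lemma 3 applies on the whole circle, with $\sin(\mu_u-x)$ in place of $\mu_u-x$. It gives $h^2=O(t^3)$ per trial, and the proof of Theorem 1 completes the argument. ∎
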